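\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}

\begin{document}
\title[Constrained investment in many stocks]{Constrained Investment in Many Stocks in the Cram\'er--Lundberg Model: Sharp Bounds on Switching and on Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with Cram\'er--Lundberg surplus invests in a bank account with positive interest and in $n$ correlated Black--Scholes stocks. It keeps the fraction of its surplus in each stock between $-b$ and $a$, and it minimizes the probability of ruin. For $n=1$, Belkina, Hipp, Luo and Taksar described the optimal fraction by a rule with three cases and found that it can jump from $a$ to $-b$ and back. We study how far such a description extends to many stocks.

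For exponential claims, the optimal portfolio switches at most $2^{n+1}-2$ times in the region where the survival probability is convex. When $a<b$ this bound is attained for every $n$. For every $\varepsilon>0$ there are fixed exponential claims, with negative safety loading, for which it is NP-hard to tell from the covariance matrix whether the minimal ruin probability is below $\varepsilon$ or above $1-\varepsilon$.

For $a=b$ we find how much extra leverage compensates for this difficulty. If the limits are multiplied by $\kappa>\sqrt{\pi/2}$, a randomized polynomial time algorithm lists portfolios whose mixtures do at least as well as the original optimum, simultaneously for all claim laws with finite mean, unbounded support and continuous density $f$. For $\kappa<\sqrt{\pi/2}$ this is impossible unless $\mathrm{NP}=\mathrm{RP}$, even for a single such law, provided that the claim intensity, interest rate and premium rate satisfy $\lambda>r+cf(0)$.
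\end{abstract}
\maketitle

\section{Introduction}
The use of investment to lower the ruin probability of an insurer was studied by Browne \cite{B} for a diffusion surplus and by Hipp and Plum \cite{HP} for the Cram\'er--Lundberg process. Azcue and Muler \cite{AM} added a borrowing constraint, under which the maximal survival probability need not be concave. Belkina, Hipp, Luo and Taksar \cite{BHLT} let the fraction of the surplus held in the stock range over an interval $[-b,a]$. They constructed a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation, and showed that an explicit function of this solution decides whether the optimal fraction is $a$, $-b$ or interior. They also exhibited exponential claims for which the fraction goes from $a$ to $-b$ and back as the surplus grows. The company then shortsells a profitable stock for the sake of its volatility.

Later work includes a perturbed surplus \cite{BL} and exact solutions for constant fractions \cite{PRY}, again with one stock. Several stocks under borrowing and shortselling constraints are treated by Yener \cite{Y}, in a lifetime ruin model without claims. In the absence of constraints the number of stocks is immaterial, since the optimal portfolios are multiples of a single fund.

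In this paper we impose the limits of \cite{BHLT} on each of $n$ stocks. The existence and verification results carry over. The explicit description of the policy does not, and we give three sharp results on the extent of its failure.

First, for exponential claims the survival probability is convex on at most one interval. There the optimal portfolio makes at most $2^{n+1}-2$ switches between vertices of $[-b,a]^n$. For $n=1$ these are the two switches of \cite{BHLT}. For $a<b$ and every $n$ we give a market in which the bound is attained, so that every subset of the stocks is shortsold in turn (Theorems \ref{shape} and \ref{counter}).

Second, for suitable fixed exponential claims it is NP-hard to distinguish a minimal ruin probability below $\varepsilon$ from one above $1-\varepsilon$ (Theorem \ref{hard}). Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial time method has a smaller worst case error than the constant answer $1/2$. As in the numerical examples of \cite{BHLT}, the safety loading is negative.

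Third, for $a=b$ we ask by what factor the limits must be enlarged before an efficiently computed list of portfolios can match the original optimum. The threshold is $\sqrt{\pi/2}\approx1.2533$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems \ref{above} and \ref{below}). The lower bound holds for each fixed claim law satisfying the assumptions of Section 2 and $\lambda>r+cf(0)$. For lognormal claims, say, this condition reads $\lambda>r$, whatever the loading.

The link between unfavorable drift and bold play is classical; see Pestien and Sudderth \cite{PS}. So is the difficulty of maximizing a variance over a cube. That maximum can be approximated within $\pi/2$ (Rietz \cite{R}, Nesterov \cite{N}), and any better factor is NP-hard (Bri\"et, Regev and Saket \cite{BRS}). Our constant comes from these results. Theorem \ref{below} uses \cite{BRS} directly. For Theorem \ref{above} the mean return must be preserved along with the variance, and we combine the argument of Rietz with the shifted thresholds of Raghavendra and Tan \cite{RT}.

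Theorem \ref{hard} rests on a different quantity, the variance gained per unit of return given up. This is a ratio objective of the type introduced by Bhaskara, Charikar, Manokaran and Vijayaraghavan \cite{BCMV}, who ruled out constant factor approximation for general matrices under an average case hypothesis. We derive the version that we need from the PCP theorem. In doing so we borrow from \cite{GRSW,BRS} the encoding of constraints by a subspace and the use of random signs. Exponentially long solution paths are known for other parametric programs, such as the Lasso \cite{MY}.

Section 2 states the problem. Sections 3 and 4 contain the existence and verification theorems. Section 5 treats switching for exponential claims, Section 6 the computation of the ruin probability, and Section 7 enlarged limits. Section 8 discusses the economic meaning of the results. Two lemmas are proved in the appendices.

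\section{The Optimization Problem}
Premiums are collected at rate $c$. Claims $Y_i$ are i.i.d.\ with distribution function $F$ and arrive at the jump times $T_i$ of a Poisson process $N$ with intensity $\lambda$. A bank account pays interest at rate $r$, and the stock prices follow
$$dS^i_t=S^i_t\big(\mu_i\,dt+(\sigma\,dB_t)_i\big),\qquad i=1,\dots,n,$$
where $B$ is an $n$-dimensional Brownian motion. The objects $B$, $N$ and $(Y_i)$ are independent. Put $\eta=\mu-r\one$ and $\Sigma=\sigma\sigma^T$, and call $(\eta,\Sigma)$ the \emph{market}. A portfolio is a vector $\theta$ of fractions of the surplus. Its mean return and variance are
$$R(\theta)=r+\eta\cdot\theta,\qquad Q(\theta)=\theta^T\Sigma\theta.$$
Under a policy $\{\theta_t\}$ the surplus satisfies
\begin{equation}\label{dyn}
X_t=x+\int_0^t[c+R(\theta_s)X_s]\,ds+\int_0^tX_s\theta_s^T\sigma\,dB_s-\sum_{i=1}^{N(t)}Y_i .
\end{equation}

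We assume throughout that (i) $a,b,c,r,\lambda$ are positive, $\Sigma$ is positive definite and $\eta\ne0$; (ii) $F$ has a finite mean, unbounded support and a density $f$ continuous on $[0,\infty)$. We write $\bar F=1-F$, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms.

A \emph{constraint set} is a compact convex set $\cK\subset\RR^n$ containing $0$. A policy is admissible for $\cK$ if it takes values in $\cK$ and is predictable for the filtration generated by $B$ and the claims. Let $\delta_\cK(x)$ be the supremum of $P(X_t\ge0\text{ for all }t)$ over admissible policies. Our main concern is
$$\cU=[-b,a]^n,\qquad \delta=\delta_\cU .$$
We write $\delta_0$ when $\cK=\{0\}$. Since $\sum e^{-rT_i}Y_i$ has a finite mean, $\delta_0(x)\uparrow1$ as $x\to\infty$. Any level can be reached before the first claim with positive probability, so $\delta_0(0)>0$.

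The generator for a fixed portfolio is
\begin{align*}
\cL^{(\theta)}W(x)&=\tfrac12Q(\theta)x^2W''(x)+[c+R(\theta)x]W'(x)-M(W)(x),\\
M(W)(x)&=\lambda\Big[W(x)-\int_0^xW(x-s)\,dF(s)\Big].
\end{align*}
Define
\begin{equation}\label{h}
h_\cK(k)=\max_{\theta\in\cK}\Big[R(\theta)+\frac k2Q(\theta)\Big],\qquad k\in\RR .
\end{equation}
For a function with $V'>0$, the HJB equation $\max_{\theta\in\cK}\cL^{(\theta)}V=0$ reads
\begin{equation}\label{HJB}
y(x)=c+x\,h_\cK(k(x)),\qquad\text{where}\quad y=\frac{M(V)}{V'},\quad k(x)=\frac{xV''(x)}{V'(x)} .
\end{equation}

A \emph{menu} is a finite list $\cM$ of portfolios. We write $\delta_\cM$ and $h_\cM$ for the functions belonging to the convex hull of $\cM\cup\{0\}$. For a rational menu, \eqref{h} can be solved in polynomial time: by inspecting $\cM\cup\{0\}$ if $k\ge0$, and by convex quadratic programming \cite{KTK} if $k<0$.

In computational statements the input is a market with rational entries. All other parameters are fixed, and $a,b$ are rational. It is \emph{NP-hard to distinguish} A from B if a polynomial time map sends satisfiable Boolean formulas to inputs with property A, and unsatisfiable ones to inputs with property B.

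\section{Existence of a smooth solution to the HJB equation}
Let $\cK$ contain a portfolio with $\eta\cdot\theta>0$, as $\cU$ does, and write $h=h_\cK$. Small multiples of this portfolio show that $h>r$. Every maximizer in \eqref{h} is therefore nonzero, and $h$ is strictly increasing. It is also convex, and $h(k)\le r+\eta^T\Sigma^{-1}\eta/(2|k|)$ for $k<0$. Hence $h$ maps $\RR$ onto $(r,\infty)$ and has a locally Lipschitz inverse.

\begin{theorem}\label{exist}
For such $\cK$, equation \eqref{HJB} has a solution $V\in C^1[0,\infty)\cap C^2(0,\infty)$ with $V(0)=1$, with $V''$ bounded near $0$, and with
\begin{equation}\label{bounds}
\frac{\lambda\bar F(x)}{c+xh(2\lambda x/c)}\le V'(x)\le\frac\lambda c\,e^{2\lambda x/c},\qquad x\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1]$ and write $\hat x=x+\varepsilon$. With $V(x)=1+\int_0^xv$ and $y=M(V)/v$, consider
$$v'=zv,\qquad z=\frac1{\hat x}\,h^{-1}\Big(\frac{y-c}{\hat x}\Big),\qquad v(0)=\frac{\lambda}{c+\varepsilon h(0)} .$$
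Since $M(V)=\lambda(\bar F+\bar F*v)$, this is a Volterra integro-differential equation with a locally Lipschitz right side. Picard iteration gives a solution, which continues as long as $v$ and $(y-c)/\hat x$ stay in compact subsets of $(0,\infty)$ and $(r,\infty)$. Along it, $z(0)=0$, $y>c$ and
\begin{equation}\label{yprime}
y'=\lambda-\lambda\,\frac{f+f*v}{v}-yz .
\end{equation}

Let $Z_1=2\lambda/c$. At a first point with $z=Z_1$, the function $y$ would meet the increasing function $c+\hat xh(Z_1\hat x)$ from below. But \eqref{yprime} gives $y'<0$ there. So $z<Z_1$, and since $M(V)\ge\lambda\bar F$,
$$\frac{\lambda\bar F(x)}{c+\hat xh(Z_1\hat x)}\le v(x)\le\frac\lambda ce^{Z_1x}.$$
On a given interval $[0,L]$ it follows that $y'\ge-C-yz$, with $C$ independent of $\varepsilon$.

Take $Z_2>(C+h(0))/c$. At a first point of $[0,L]$ with $z=-Z_2$, the function $y$ would meet $c+\hat xh(-Z_2\hat x)$ from above, with $y'>h(0)$. This is impossible, because the difference quotients of the latter function are at most $h(0)$. Thus $-Z_2<z<Z_1$ on $[0,L]$, and the solution is global.

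By the Arzel\`a--Ascoli theorem, $v$ converges locally uniformly on $[0,\infty)$ along a sequence $\varepsilon\to0$. So does $y$. The bounds on $z$ keep $(y-c)/\hat x$ locally in a compact subset of $(r,\infty)$, so $z$ converges locally uniformly on $(0,\infty)$. The limit has all the stated properties.
\end{proof}

\section{A Verification and Comparison Theorem}
\begin{lemma}\label{test}
Let $\cK$ be a constraint set and $0\le x<L$. Let $W\in C^1[0,L]\cap C^2(0,L]$ be positive, with $W''$ bounded.
\begin{itemize}
\item[(i)] If $\max_{\cK}\cL^{(\theta)}W\le0$ on $(0,L)$, then $\delta_\cK(x)\le W(x)/W(L)$.
\item[(ii)] If $\max_{\cK}\cL^{(\theta)}W\ge-\zeta$ on $(0,L)$, where $\zeta\ge0$, then
$$\delta_\cK(x)\ge\frac{\delta_0(L)}{W(L)}\Big[W(x)-\frac{\zeta}{\lambda\bar F(L)}\Big].$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau$ be the exit time from $[0,L)$. A claim larger than $L$ forces an exit, so $P(\tau>t)\le e^{-\lambda\bar F(L)t}$ under every policy. Between claims \eqref{dyn} is linear with $c>0$. Hence $X>0$ on $(0,\tau)$ almost surely, and the exit occurs either at $L$ or by ruin at a claim. It\^o's formula, with $W=0$ on $(-\infty,0)$, gives
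\begin{equation}\label{dynkin}
W(L)P(X_\tau=L)=W(x)+E\int_0^\tau\cL^{(\theta_t)}W(X_t)\,dt .
\end{equation}
This proves (i).

For (ii), note that $\cL^{(\theta)}W(x)$ extends continuously to $\cK\times[0,L]$. Choose a Borel maximizer $\vartheta(x)$. Before $\tau$, hold $\vartheta(X_{j\varepsilon})$ during $(j\varepsilon,(j+1)\varepsilon]$, and after $\tau$ hold $0$. The coefficients of \eqref{dyn} are bounded before $\tau$. So for each $t$, the increment of the stopped surplus since the last grid point tends to $0$ in probability as $\varepsilon\to0$. By uniform continuity and dominated convergence, the expectation in \eqref{dynkin} is at least $-\zeta/(\lambda\bar F(L))-o(1)$. The policy survives with probability $P(X_\tau=L)\delta_0(L)$.
\end{proof}

\begin{theorem}\label{ver}
Let $\cK$ and $V$ be as in Theorem \ref{exist}. Then $V$ is bounded and $\delta_\cK=V/V(\infty)$. Let $\cK'$ be any constraint set, possibly in another market with the same $r$. If $h_{\cK'}\le h_\cK$ on $\RR$, then $\delta_{\cK'}\le\delta_\cK$. If $h_{\cK'}\ge h_\cK$ on $\RR$, then $\delta_{\cK'}\ge\delta_\cK$.
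\end{theorem}
\begin{proof}
Lemma \ref{test}(i) gives $V(L)\le1/\delta_0(0)$ for all $L$. Moreover,
$$\max_{\theta\in\cK'}\cL^{(\theta)}V(x)=xV'(x)\big[h_{\cK'}(k(x))-h_\cK(k(x))\big].$$
All assertions follow from Lemma \ref{test} with $W=V$, $\zeta=0$ and $L\to\infty$.
\end{proof}

As in \cite{BHLT}, a portfolio is called \emph{optimal at $x$} if it attains the maximum in the HJB equation, that is, in \eqref{h} with $k=k(x)$. The proofs above show that policies built from such portfolios approach $\delta_\cK$. Conversely, letting $L\to\infty$ in \eqref{dynkin} shows that a policy attaining $\delta_\cK$ must use them at almost every time before ruin.

\section{Analysis of Exponential Claims and an Extremal Example}
In this section $\bar F(x)=e^{-x/m}$, $h=h_\cU$, and $\bar\mu=h(0)$ is the largest available mean return. The counterpart of condition (5.1) of \cite{BHLT} is
\begin{equation}\label{cond}
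m(\bar\mu-\lambda)+c<0 .
\end{equation}

\begin{theorem}\label{shape}
Let the claims be exponential.
\begin{itemize}
\item[(i)] If \eqref{cond} fails, then $\delta''<0$ on $(0,\infty)$.
\item[(ii)] If \eqref{cond} holds, there is $\bar x\in(0,\infty)$ with $\delta''>0$ on $(0,\bar x)$ and $\delta''<0$ on $(\bar x,\infty)$. The function $k$ takes each positive value at most twice. At most $2^{n+1}-2$ points divide $(0,\bar x)$ into intervals on each of which one fixed vertex of $\cU$ is optimal.
\end{itemize}
\end{theorem}
\begin{proof}
For exponential claims $M(V)'=\lambda V'-M(V)/m$, so
\begin{equation}\label{yexp}
y'=\lambda-y\Big(\frac1m+\frac kx\Big).
\end{equation}
For $\ell\ge0$ put $D_\ell=y-c-xh(\ell)=x[h(k)-h(\ell)]$, which has the sign of $k-\ell$. By \eqref{yexp}, $D_\ell'=G_\ell-pD_\ell$, where
\begin{align*}
G_\ell(x)&=\lambda-\frac cm-(1+\ell)h(\ell)-\frac{xh(\ell)}m-\frac{c\ell}x,\\
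p(x)&=\frac1m+\frac\ell x+\frac y{x^2}\cdot\frac{k-\ell}{h(k)-h(\ell)} ,
\end{align*}
and $0/0$ is read as $0$. The function $p$ is positive and locally bounded on $(0,\infty)$. Thus $H_\ell(x)=D_\ell(x)\exp\int_1^xp$ is strictly increasing where $G_\ell>0$ and strictly decreasing where $G_\ell<0$.

Let $\ell=0$. Then $H_0(0+)=0$, and $G_0$ is a decreasing affine function, positive at $0$ exactly when \eqref{cond} holds. This proves (i). Under \eqref{cond}, $H_0$ first increases and then decreases. It must become negative, since the bounded function $V$ with $V'>0$ cannot be convex on $(0,\infty)$. This gives $\bar x$.

Let $\ell>0$. Then $H_\ell<0$ near $0$, because $k(0+)=0$. The function $G_\ell$ is strictly concave and tends to $-\infty$ at both ends. So $H_\ell$ decreases, possibly increases, and decreases again. It has at most two zeros.

For $k>0$ the expression in \eqref{h} is convex in $\theta$, so on $(0,\infty)$ the function $h$ is the maximum of $2^n$ affine functions, one for each vertex. It has at most $2^n-1$ kinks there. Hence $k(x)$ is a kink for at most $2(2^n-1)$ points $x\in(0,\bar x)$. Between these points $k(x)$ stays in one interval of linearity of $h$.
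\end{proof}

The next theorem shows that the count is exact. For $0\le j<2^n$ write $j=\sum_i\xi_i2^{i-1}$ with $\xi\in\{0,1\}^n$, and let $\theta^{[j]}=a\one-(a+b)\xi$. This vertex is short in the stocks marked by the binary digits of $j$ and long in the others.

\begin{theorem}\label{counter}
Let $a<b$, $n\ge1$, $w_i=2^{i-1}/(2^n-1)$, and
$$\eta=w,\qquad\Sigma=\frac4{b-a}\operatorname{diag}(w)-\frac1b\,ww^T .$$
Let the claims be exponential with mean $m$, and let
$$\lambda>\Big(4+\frac1m\Big)\Big(c+r+\frac b2+\frac{2ab}{b-a}\Big).$$
Then \eqref{cond} holds, and as $x$ increases from $0$ to $\bar x$ the optimal portfolio runs through
$$\theta^{[0]},\theta^{[1]},\dots,\theta^{[2^n-1]},\dots,\theta^{[1]},\theta^{[0]} .$$
It is unique except at the $2^{n+1}-2$ switching points.
\end{theorem}
\begin{proof}
The weights sum to $1$, so $(w\cdot\theta)^2\le\sum w_i\theta_i^2$ and $\Sigma$ is positive definite. For $k>0$ only vertices can be optimal. At a vertex $\theta_i^2=ab-(b-a)\theta_i$, and with $t=w\cdot\theta$ we get
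$$R(\theta)+\frac k2Q(\theta)=r+\frac{2abk}{b-a}+(1-2k)t-\frac k{2b}t^2 .$$
The best vertex is thus the one whose $t$ is nearest to $b(1/k-2)$. The vertex $\theta^{[j]}$ has $t=a-(a+b)j/(2^n-1)$. As $k$ increases from $0$ to $1$, the number $b(1/k-2)$ decreases from $\infty$ to $-b$, so the maximizer runs through $\theta^{[0]},\dots,\theta^{[2^n-1]}$. In particular $h(1)=r+b/2+2ab/(b-a)$.

Suppose $k\le1$ on $[1/2,1]$. There $0<y\le c+h(1)$, while \eqref{yexp} gives $y'>2(c+h(1))$. This is a contradiction, so $k(x^*)>1$ for some $x^*$. By Theorem \ref{shape}, \eqref{cond} holds and $k$ takes each value in $(0,1]$ exactly once on each side of $x^*$. The assertion follows.
\end{proof}

\section{Hardness of Computing the Ruin Probability}
The hard markets are built from the following lemma, proved in Appendix 1.

\begin{lemma}\label{proj}
There is an absolute constant $C$ with the following property. Fix an integer $d\ge1$ and put $\beta=d/(3^d-1)$. For rational orthogonal projections $\Pi$ of $\RR^n$ with $\Pi\one=0$, it is NP-hard to distinguish between:
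\begin{itemize}
\item[(A)] some $\xi\in\{0,1\}^n$ has $|\xi|_1=\beta n$ and $|\Pi\xi|^2\ge\beta n/2$;
\item[(B)] every $\xi\in[0,1]^n$ has $|\Pi\xi|^2\le C|\xi|_1/d$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{hard}
Fix positive rationals $a,b,c,r$ and $\varepsilon<1/2$. There are positive rationals $\lambda,m,x_0$, with $\lambda m>c$, such that for exponential claims of mean $m$ it is NP-hard to distinguish
$$\delta(x_0)>1-\varepsilon\qquad\text{from}\qquad\delta(x_0)<\varepsilon .$$
This holds even if every stock has mean return $r+1/n$. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds a menu $\cM\subset\cU$ with $\delta_\cM(x_0)\ge\varepsilon$ whenever $\delta(x_0)>1-\varepsilon$.
\end{theorem}
\begin{proof}
Put $\zeta=\varepsilon/10$, $\bar\mu=r+a$ and $\omega=(a+b)\beta/\bar\mu$, with $\beta$ as in Lemma \ref{proj}. Fix $d$ so large that $\omega\le1/4$ and $e^{-\zeta d/(12C)}<\varepsilon$. Given $\Pi$, set
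$$\eta=\frac{\one}n,\quad \Sigma=\frac{24\,\omega}{(a+b)n}\Pi+\frac m{(a+b)^2n}I,\quad\lambda=\frac{c+\bar\mu}m,\quad x_0=1-2\zeta\omega .$$
The number $m<1$ will be taken small, depending only on $a,b,c,r,\varepsilon$. The constants in the $O$-terms below depend only on these five numbers.

Write $\theta\in\cU$ as $a\one-(a+b)\xi$ with $\xi\in[0,1]^n$. The return given up by $\theta$ is $\Delta(\theta)=\bar\mu-R(\theta)=(a+b)|\xi|_1/n$, and $\Pi\theta=-(a+b)\Pi\xi$. In case (A) there is therefore a portfolio $\theta^\circ\in\cU$ with
\begin{equation}\label{yes}
\Delta(\theta^\circ)=\bar\mu\omega,\qquad Q(\theta^\circ)\ge12\bar\mu\omega^2 .
\end{equation}
In case (B) every $\theta\in\cU$ satisfies
\begin{equation}\label{no}
Q(\theta)\le\frac{24C\omega}d\,\Delta(\theta)+m .
\end{equation}
For $q>-1/m$, It\^o's formula shows that $e^{qX_t}$ has drift $qe^{qX_t}J_q(\theta_t,X_t)$, where
$$J_q(\theta,x)=\bar\mu(x-1)-\Delta(\theta)x+\frac q2Q(\theta)x^2+(c+\bar\mu)\frac{qm}{1+qm}.$$
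Exit times from bounded intervals are finite, since the claims are unbounded.

\emph{Case (B).} Take $q=d/(12C\omega)$. By \eqref{no}, for $0\le x\le1-\zeta\omega$ and small $m$,
$$J_q(\theta,x)\le-\bar\mu\zeta\omega+O(m)<0 .$$
So under every policy $e^{qX_t}$ is a supermartingale until $X$ leaves $[0,1-\zeta\omega)$. Survival requires an exit at the top, whence
$$\delta(x_0)\le e^{-q\zeta\omega}=e^{-\zeta d/(12C)}<\varepsilon .$$

\emph{Case (A).} We use three stages. First hold $\theta^\circ$ until $X$ leaves $(1-\omega,1+2\zeta\omega)$, an interval contained in $[3/4,2]$. By \eqref{yes}, on this interval
$$J_{1/\omega}(\theta^\circ,x)\ge\bar\mu\omega\big(-1-2+6\cdot\tfrac9{16}\big)>0 .$$
So the stopped process $e^{(X_t-1)/\omega}$ is a bounded submartingale. The probability $p$ of an exit at the bottom satisfies $e^{-2\zeta}\le pe^{-1}+(1-p)e^{2\zeta}$. Hence $p\le(1-e^{-4\zeta})/(1-e^{-1})\le7\zeta$.

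Let $L=2\bar\mu/r$ and $q=-m^{-1/2}$. From $1+2\zeta\omega$, hold $a\one$ until $X$ leaves $(1+\zeta\omega,L+1)$. Here $\Delta=0$ and $Q\le m$, so $J_q\ge\bar\mu\zeta\omega-O(\sqrt m)>0$. From $L+1$, hold $0$ forever. As long as $X>L$ we then have $J_q\ge rL-\bar\mu-O(\sqrt m)>0$. In both stages the stopped process $e^{qX_t}$ is a positive supermartingale. The lower ends $1+\zeta\omega$ and $L$ are thus reached with probabilities at most $e^{-\zeta\omega/\sqrt m}$ and $e^{-1/\sqrt m}$. For small $m$ the ruin probability is at most $8\zeta<\varepsilon$.

Finally, \eqref{no} defines a convex set containing $0$. If every member of a menu $\cM\subset\cU$ satisfies \eqref{no}, the argument of case (B) gives $\delta_\cM(x_0)<\varepsilon$. So an algorithm as in the statement would list a portfolio violating \eqref{no} in case (A), and it cannot do so in case (B). It would distinguish the two cases.
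\end{proof}

\section{Enlarged Limits and the Threshold $\sqrt{\pi/2}$}
In this section $a=b$, so that $\kappa\cU=[-\kappa a,\kappa a]^n$. Write
$$g_k(\theta)=\eta\cdot\theta+\frac k2Q(\theta),\qquad g(k)=\max_{\cU}g_k=h_\cU(k)-r .$$
The following lemma is proved in Appendix 2.

\begin{lemma}\label{round}
Fix rationals $\kappa_0>\sqrt{\pi/2}$ and $\varrho>1$. Given a market, a rational $k>0$ and a positive integer $j$, a randomized algorithm finds $\theta\in\kappa_0\cU$ with $\eta\cdot\theta\ge0$ such that $g_k(\theta)\ge g(k)/\varrho$ with probability at least $1-2^{-j}$. Its running time is polynomial in $j$ and the input length.
\end{lemma}

\begin{theorem}\label{above}
Let $a=b$ and fix $\kappa>\sqrt{\pi/2}$. A randomized polynomial time algorithm, given only the market, outputs a menu $\cM\subset\kappa\cU$ with the following property. With probability at least $2/3$,
$$\delta_\cM(x)\ge\delta(x)$$
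for all $x\ge0$ and all $c,r,\lambda,F$ satisfying the assumptions of Section 2.
\end{theorem}
\begin{proof}
After rescaling the market we may take $a=1$. By Theorem \ref{ver}, it suffices that for each $k\in\RR$ the convex hull of $\cM\cup\{0\}$ contain a point with $g_k\ge g(k)$.

Choose $\kappa_0,\varrho$ as in Lemma \ref{round} with $\varrho^2\kappa_0\le\kappa$. Let $Q^*=\max_\cU Q$ and $S=\sum_{i,j}|\Sigma_{ij}|$, so that $\Sigma_{11}\le Q^*\le S$. Put $k_0=(\varrho-1)|\eta|_1/(\varrho^2S)$ and $k_j=\varrho^jk_0$. Let $J\ge0$ be the first index with
$$k_J\ge\max\Big\{|\Sigma^{-1}\eta|_\infty,\ \frac{2\varrho^2\kappa_0|\eta|_1}{(\varrho-1)\Sigma_{11}}\Big\}.$$
It is polynomial in the input length. For $0\le j\le J$, let $\theta^j$ be the output of Lemma \ref{round} for $k_j$, with failure probabilities summing to at most $1/3$. Let $\vartheta^j$ maximize the concave function $g_{-k_j}$ on $\cU$; it can be computed exactly \cite{KTK}. The menu consists of $\varrho\operatorname{sign}(\eta)$ and all $\varrho^2\theta^j$ and $\varrho\vartheta^j$. Assume that no call of the lemma fails.

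If $|k|\le k_0$, then
$$g_k(\varrho\operatorname{sign}\eta)\ge\varrho|\eta|_1-\tfrac12k_0\varrho^2S\ge|\eta|_1+\tfrac12k_0S\ge g(k).$$

Let $k_j\le k\le\varrho k_j$ with $j\le J$. By symmetry of $\cU$, a maximizer of $g_k$ has $\eta\cdot\theta\ge0$. Hence
$$g(k)\le\varrho g(k_j)\le\varrho^2g_{k_j}(\theta^j)\le g_k(\varrho^2\theta^j).$$
By the choice of $J$,
$$\frac{k_J}2Q(\theta^J)\ge\frac{k_JQ^*}{2\varrho}-\kappa_0|\eta|_1\ge\frac{k_JQ^*}{2\varrho^2}.$$
So $Q(\varrho^2\theta^J)\ge Q^*$. The slope of $g$ is at most $Q^*/2$, and therefore $g_k(\varrho^2\theta^J)\ge g(k)$ for all $k\ge k_J$.

Let $k=-k_j/t$ with $1\le t\le\varrho$. Since $g_k(t\theta)=tg_{-k_j}(\theta)$, the point $t\vartheta^j$ maximizes $g_k$ on $t\cU\supset\cU$. It lies between $0$ and $\varrho\vartheta^j$. Finally, if $k\le-k_J$, the unconstrained maximizer $\Sigma^{-1}\eta/|k|$ lies between $0$ and $\vartheta^J=\Sigma^{-1}\eta/k_J$.
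\end{proof}

For the converse we use \cite[Theorem 1.3]{BRS}, in the gap form established by its proof: for each $\alpha_0\in(2/\pi,1)$ and rational positive semidefinite matrices $H$, it is NP-hard to distinguish
\begin{equation}\label{brs}
\max_{\theta\in[-1,1]^n}\theta^TH\theta\ge1\qquad\text{from}\qquad\max_{\theta\in[-1,1]^n}\theta^TH\theta\le\alpha_0 .
\end{equation}

\begin{theorem}\label{below}
Let $a=b$ and $1\le\kappa<\sqrt{\pi/2}$. Fix any $c,r,\lambda,F$ satisfying the assumptions of Section 2 and
\begin{equation}\label{convex0}
\lambda>r+cf(0).
\end{equation}
There are constants $x_0,p,\zeta>0$ such that it is NP-hard to distinguish
$$\delta(x_0)\ge p+\zeta\qquad\text{from}\qquad\delta_{\kappa\cU}(x_0)\le p .$$
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm finds for every market, with probability at least $2/3$, a menu $\cM\subset\kappa\cU$ with $\delta_\cM(x_0)>\delta(x_0)-\zeta$.
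\end{theorem}
\begin{proof}
Choose rationals $\alpha_0>2/\pi$, $s>0$ and $\alpha<1$ with $\kappa^2(\alpha_0+s^2a^2)\le\alpha$. Put $\nu=(\lambda-r-cf(0))/3$. A positive rational $\varepsilon\le\min(1,\nu)$ will be fixed at the end. Given $H$, set
$$\Sigma=\frac H{a^2}+\frac{s^2}nI,\qquad\eta=\frac{\varepsilon s}n\one .$$
Then $|\eta\cdot\theta|\le\varepsilon\sqrt{Q(\theta)}$ for all $\theta$. We compare with the one-stock problem for which \eqref{h} is
$$h_\varepsilon(k)=r+\max_{|t|\le1}\Big(\varepsilon t+\frac k2\alpha t^2\Big).$$
This equals $r+\varepsilon+\alpha k/2$ for $k\ge0$ and is at most $r+\varepsilon$ for $k<0$. Let $V$ be the corresponding solution from Theorem \ref{exist}. It does not depend on $H$.

\emph{Step 1: $V$ is convex near $0$, uniformly in $\varepsilon$.} Let $v=V'$ and $z=V''/V'$, so that \eqref{yprime} holds. By \eqref{bounds}, $v(x)\to\lambda/c$ as $x\to0$, uniformly in $\varepsilon$. Put $\bar y(x)=c+xh_\varepsilon(\nu x/c)$. Wherever $y\le\bar y$ we have $z\le\nu/c$, and so
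$$y'-\bar y'\ge\lambda-cf(0)-\nu-r-\varepsilon-o(1)\ge\nu-o(1),\qquad x\to0,$$
uniformly in $\varepsilon$. Since $y(0)=\bar y(0)=c$, it follows that $y\ge\bar y$ on an interval $[0,x_1]$ independent of $\varepsilon$. On $(0,x_1]$ we thus have $z\ge\nu/c$ and $V''\ge\nu\lambda/c^2$. Put $x_0=3x_1/4$ and $p=V(x_0)/V(\infty)$.

\emph{Step 2: the second case of \eqref{brs}.} Here $Q\le\alpha$ on $\kappa\cU$. Taking $t=\sqrt{Q(\theta)/\alpha}$ shows that $h_{\kappa\cU}\le h_\varepsilon$. By Theorem \ref{ver}, $\delta_{\kappa\cU}(x_0)\le p$.

\emph{Step 3: the first case of \eqref{brs}.} There is $\theta^\circ\in\cU$ with $Q(\theta^\circ)=1$ and $0\le\eta\cdot\theta^\circ\le\varepsilon$. The equation for $V$ gives
\begin{align*}
\cL^{(0)}V&\ge-\varepsilon xV'&&\text{where }V''\le0,\\
\cL^{(\theta^\circ)}V&\ge\tfrac12(1-\alpha)x^2V''-\varepsilon xV'&&\text{where }V''>0 .
\end{align*}
Take a smooth function $\chi\ge0$ supported in $(x_1/2,x_1)$ with $\chi(x_0)>0$. By Step 1 we can scale it, independently of $\varepsilon$ and $H$, so that $|\cL^{(\theta^\circ)}\chi|\le\frac12(1-\alpha)x^2V''$ on $[x_1/2,x_1]$. Outside this interval $\cL^{(\theta)}\chi=\lambda f*\chi\ge0$ for every $\theta$. Hence $W=V+\chi$ satisfies $\max_\cU\cL^{(\theta)}W\ge-\varepsilon xV'$ everywhere.

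Let $\zeta=\chi(x_0)\delta_0(0)^2/4$, and choose $L>x_1$ with $\delta_0(L)\ge1-\zeta$. By \eqref{bounds} we can now fix $\varepsilon$ so small that $\varepsilon xV'\le\lambda\bar F(L)\chi(x_0)/2$ on $[0,L]$. Lemma \ref{test}(ii) and $V(\infty)\le1/\delta_0(0)$ yield
$$\delta(x_0)\ge\delta_0(L)\,\frac{V(x_0)+\chi(x_0)/2}{V(\infty)}\ge(p-\zeta)+2\zeta=p+\zeta .$$

This proves the first assertion. The argument of Step 2 also shows that a menu with $\delta_\cM(x_0)>p$ contains a portfolio with $Q>\alpha$. Such a portfolio in $\kappa\cU$ certifies that the second case of \eqref{brs} does not hold. An algorithm as in the statement would therefore give $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}
For exponential claims, \eqref{convex0} is exactly the condition under which nonconvex maximization can arise. If it fails, then \eqref{cond} fails in every market, because $\bar\mu>r$. By Theorem \ref{shape}(i), the optimal portfolio at each $x>0$ then solves a convex quadratic program.
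\end{remark}

\begin{remark}
Theorem \ref{above} concerns the choice of portfolios. Once the menu is known, there remains the scalar equation \eqref{HJB} with an efficiently computable $h_\cM$; we do not analyze its numerical solution. The borderline value $\kappa=\sqrt{\pi/2}$ is not covered by either theorem.
\end{remark}

\section{Economic Interpretation}
At surplus $x$ the company acts as a mean--variance investor with relative risk aversion $-k(x)$. Where the survival probability is concave, it solves a Markowitz problem. Where the survival probability is convex, it gives up return in order to buy variance. With one stock the only way to do so is to reverse the position, which is the effect found in \cite{BHLT}. With $n$ stocks every set of positions can be reversed, and Theorem \ref{counter} shows that each set may be the best one at some surplus level.

In Theorem \ref{hard} the company starts just below the level at which investment income covers its underwriting loss. It survives with high probability if some set of reversals buys much variance for little return, and otherwise it is very likely to be ruined. Recognizing such a set is the hard task. These are worst case markets, and we make no claim about typical ones. When $a=b$, about $25.4\%$ more leverage compensates in every market for the inability to find the best sets.

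The form of the regulation matters. Suppose that the limits $a$ and $b$ apply to the total long and the total short exposure. The constraint set is then the convex hull of at most $(n+1)^2$ explicit portfolios, and \eqref{h} is solvable in polynomial time. For one stock the two forms of regulation coincide.

\bigskip
\noindent{\bf Appendix 1. Proof of Lemma \ref{proj}.}

\emph{A gap problem.} There is an absolute constant $\gamma>0$ such that, for a family $\mathcal T$ of three-element subsets of a finite set $\mathcal I$, it is NP-hard to distinguish between:
\begin{itemize}
\item[(A$'$)] some $S\subset\mathcal I$ has $|S\cap u|=1$ for all $u\in\mathcal T$;
\item[(B$'$)] every $S\subset\mathcal I$ has $|S\cap u|\ne1$ for at least $\gamma|\mathcal T|$ triples $u\in\mathcal T$.
\end{itemize}
This is standard, and we recall the reason. By the PCP theorem \cite{ALMSS}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fixed positive fraction of the clauses. We apply a gadget of the kind used by Schaefer \cite{Sch}, reading membership in $S$ as truth. For each clause $l_1\vee l_2\vee l_3$ take nine triples, in which all elements other than the variables are private to the clause. The triples $\{o,o',t\}$, $\{o,o'',t\}$, $\{o',o'',t\}$ force $o\notin S$. For each variable $x$ of the clause, $\{x,\bar x,o\}$ forces $\bar x$ to be its negation. Finally $\{\bar l_1,e_1,e_2\}$, $\{l_2,e_2,e_3\}$, $\{\bar l_3,e_3,e_4\}$ can each be met exactly once if and only if the clause is true.

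\emph{The construction.} Let $\mathcal E$ be the space of functions $\psi:\mathcal I^d\to\RR$ such that, whenever all arguments but one are fixed, the sum $\sum_{i\in u}\psi(\dots,i,\dots)$ is the same for all $u\in\mathcal T$.

A \emph{cell of level $j$}, $0\le j\le d$, consists of a sequence $(u_1,\dots,u_d)\in\mathcal T^d$ and elements $i_1\in u_1,\dots,i_j\in u_j$. Its \emph{body} is
$$\{(i_1,\dots,i_j)\}\times u_{j+1}\times\dots\times u_d ,$$
and its \emph{mass} $p$ is the sum of $\psi^2$ over the body. A cell of level $j<d$ has three children, one for each $i_{j+1}\in u_{j+1}$, and their masses add up to its own. So all levels have the same total mass $P$.

The coordinates of $\RR^n$ are indexed by a cell of level $j<d$ together with a sign pattern $s:u_1\times\dots\times u_d\to\{\pm1\}$. Each cell has $K=2^{3^d}$ patterns, so $n=K|\mathcal T|^d(3^d-1)/2$. Let $A\psi\in\RR^n$ have the entries $\sum_zs(z)\psi(z)$, where $z$ runs over the body of the cell. Averaging over signs gives
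$$\one\cdot A\psi=0,\qquad|A\psi|^2=KdP .$$
Let $\Pi$ be the orthogonal projection onto $A\mathcal E$. Then $\Pi\one=0$, and for fixed $d$ Gaussian elimination computes the rational matrix $\Pi$ in polynomial time.

\emph{(A$'$) implies (A).} The indicator $\psi$ of $S^d$ lies in $\mathcal E$. Each set $u_1\times\dots\times u_d$ contains exactly one point of $S^d$. So $A\psi$ has $Kd|\mathcal T|^d=2\beta n$ nonzero entries, half equal to $1$ and half to $-1$. The indicator $\xi$ of the positive entries has $|\xi|_1=\beta n$ and
$$|\Pi\xi|^2\ge\frac{(\xi\cdot A\psi)^2}{|A\psi|^2}=\frac{\beta n}2 .$$

\emph{(B$'$) implies (B).} Fix $\psi\in\mathcal E$ and $\rho>0$. Call a cell of level $j<d$ \emph{heavy} if its mass is at least $27\rho^2$, and \emph{split} if at least two of its children have mass at least $\rho^2$.

Group the cells of level $j$ by fixing $i_1,\dots,i_j$ and all triples except $u_{j+1}$. A group has $|\mathcal T|$ cells. For $i\in\mathcal I$ let $x_i$ be the vector $\psi(i_1,\dots,i_j,i,\cdot)$ restricted to $u_{j+2}\times\dots\times u_d$; it is a scalar if $j+1=d$. The children of the cell with $u_{j+1}=u$ have masses $|x_i|^2$, $i\in u$. By the definition of $\mathcal E$, the sum $x_*=\sum_{i\in u}x_i$ does not depend on $u$.

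Suppose $|x_*|<3\rho$. In a cell that is not split, two of the vectors have norm below $\rho$, so the third has norm below $5\rho$. Such a cell is not heavy. Suppose instead $|x_*|\ge3\rho$. Then $S=\{i:|x_i|\ge\rho\}$ meets every triple, and by (B$'$) at least $\gamma|\mathcal T|$ cells of the group are split. In both cases the number of split cells in the group is at least $\gamma$ times the number of heavy ones.

Let $\Psi_j$ be the sum of $\min(p,\rho^2)$ over the cells of level $j$, so that $0\le\Psi_j\le P$. Replacing a cell by its children never lowers this sum, and raises it by at least $\rho^2$ if the cell is split. Hence the levels $j<d$ together contain at most $P/\rho^2$ split cells. With $t=27\rho^2$ we obtain
$$\#\{\text{cells of level}<d\text{ with }p\ge t\}\le\frac{27P}{\gamma t},\qquad t>0 .$$

In a cell of mass $p$, the fourth powers of the entries of $A\psi$ have average at most $3p^2$. So the number of entries of $A\psi$ whose square is at least $t$ does not exceed
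$$K\sum_{\text{cells}}\min\Big(1,\frac{3p^2}{t^2}\Big)=K\int_0^1\#\big\{p\ge t\sqrt{q/3}\big\}\,dq\le\frac{54\sqrt3\,KP}{\gamma t}\le\frac{100}{\gamma d}\cdot\frac{|A\psi|^2}t .$$
If $|A\psi|=1$, its $i$th largest entry in absolute value is thus at most $10/\sqrt{\gamma di}$. For $\xi\in[0,1]^n$ this gives
$$\xi\cdot A\psi\le\frac{10}{\sqrt{\gamma d}}\int_0^{|\xi|_1}\frac{dq}{\sqrt q}=20\sqrt{\frac{|\xi|_1}{\gamma d}} .$$
Taking the supremum over such $\psi$ proves (B) with $C=400/\gamma$. \qed

\bigskip
\noindent{\bf Appendix 2. Proof of Lemma \ref{round}.}

We may take $a=1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We first note that
\begin{equation}\label{gauss}
(2\Phi(t)-1)^2+4\varphi(t)^2\ge2/\pi,\qquad t\in\RR .
\end{equation}
Indeed, the left side is even and equals $2/\pi$ at $0$. Its derivative $4\varphi(t)[2\Phi(t)-1-2t\varphi(t)]$ is nonnegative for $t\ge0$.

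Solve the semidefinite program
$$\text{maximize}\quad\eta\cdot p+\frac k2\operatorname{tr}(\Sigma Z)\quad\text{subject to}\quad\begin{pmatrix}1&p^T\\p&Z\end{pmatrix}\succeq0,\quad Z_{ii}=1 .$$
Its value is at least $g(k)$, because $g_k$ attains its maximum on $\cU$ at a vertex. Write $Z-pp^T$ as the Gram matrix of vectors $u_i$, so that $|u_i|^2=1-p_i^2$. Define $t_i$ by $\kappa_0(2\Phi(t_i)-1)=p_i$. By \eqref{gauss},
$$\alpha_i:=\frac{|u_i|}{2\kappa_0\varphi(t_i)}\le1 .$$
Draw a standard Gaussian vector $G$ and set
$$\theta_i=(1-\alpha_i)p_i+\alpha_i\kappa_0\operatorname{sign}\Big(t_i+\frac{u_i\cdot G}{|u_i|}\Big),$$
with $\theta_i=p_i$ if $u_i=0$. Then $|\theta_i|\le\kappa_0$, $E\theta_i=p_i$ and $E[\theta_iG]=u_i$. The remainders $\theta_i-p_i-u_i\cdot G$ are therefore orthogonal to the constants and to $G$. It follows that $E[\theta\theta^T]\succeq Z$, and so $Eg_k(\theta)\ge g(k)$.

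By symmetry of $\cU$, we have $g_k\le\kappa_0^2g(k)$ on $\kappa_0\cU$. Markov's inequality for $\kappa_0^2g(k)-g_k(\theta)$ gives
$$P\big(g_k(\theta)<\varrho^{-1/2}g(k)\big)\le\frac{\kappa_0^2-1}{\kappa_0^2-\varrho^{-1/2}}<1 .$$
Keep the best of $O(j)$ independent draws, and replace $\theta$ by $-\theta$ if $\eta\cdot\theta<0$. This replacement does not lower $g_k$.

Every coefficient $|\eta_i|$ and $k|\Sigma_{il}|/2$ is at most $g(k)$. It therefore suffices to solve the program and to sample with inverse polynomial accuracy, and the unused factor $\varrho^{1/2}$ absorbs the resulting errors. \qed

\end{document}
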